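# A Short Proof of the No-Regret Guarantee for Necessary Optimality-constrained Bayesian Optimization using Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— Necessary optimality-constrained Bayesian optimization (NOBO) uses noisy gradients to confine its queries to points that could be stationary. Makrygiorgos, Paulson, and Mesbah bounded its cumulative regret and stationarity violation by importing a confidence bound for kernel regression and a bound on the sum of posterior standard deviations. This paper gives a short proof that imports neither. A single Gram–Schmidt computation gives the regression error, through Bessel's inequality, and the information gain, through the Gram determinant. What remains is a scalar sum, which is controlled by convolving two normal densities. The argument recovers the original bounds, with a smaller constant, under the normalization of the Gaussian process model that the original proof inherits from its sources, and it extends them to every nominal noise variance. A one-dimensional example shows that the original bounds are false without some normalization.**

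## I. Introduction

Bayesian optimization maximizes an unknown function by fitting a Gaussian process (GP) model to past evaluations and using it to choose the next one. The NOBO method of Makrygiorgos, Paulson, and Mesbah [1] also fits a GP to each partial derivative. It applies the upper confidence bound rule of [2] only to points at which the Karush–Kuhn–Tucker (KKT) conditions remain plausible. Its main guarantee [1, Theorem 2] is deduced in a few lines from the confidence bound of Chowdhury and Gopalan [3] and a variance-sum bound quoted from [4]. Nearly all the difficulty lies in these two results, chiefly the first.

Several proofs of such confidence bounds are known. Those in [3], [5], [6] establish a self-normalized inequality for Hilbert space-valued martingales, using infinite-dimensional Gaussian mixtures or a limit of finite-dimensional ones. Two more elementary proofs are the closest to this paper. Flynn and Reeb [7] evaluate a multivariate Gaussian mixture, complete a square to obtain an ellipsoid of functions, and maximize over that ellipsoid. Maran and Szepesvári [8, Lemma C.2] treat the self-normalized quadratic form one observation at a time by a scalar Gaussian integral, and then pass to the regression error through the normal equations. All of these proofs go through the regularized covariance operator on the function space. A complete regret proof along these lines must therefore translate between that operator and the kernel-matrix formulas used by the algorithm, and must also factor the determinant that defines the information gain.

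Here, all of this algebra is replaced by one orthogonalization (Lemma 1). We regard the unknown function together with its noise as a single vector, and the test point as one further, noise-free measurement of it. The error bound is then Bessel's inequality, and the same orthogonal vectors factor the determinant. No covariance operator, matrix inversion lemma, multivariate integral, vector-valued martingale, or splitting into bias and noise is needed. The only martingale result used is Ville's maximal inequality.

The contribution is this derivation, and the intermediate inequalities are known. The confidence radius is that of [7]. The error bound in Lemma 1 amounts to a noisy form [9, Lemma 1] of the Golomb–Weinberger bound [10], combined with an identity of Zhdanov and Kalnishkan [11]. Orthogonalizing the measurements is the classical innovations method [12]. Lemma 2 is the sequential likelihood-ratio argument of [7], [13], carried out by a scalar integration as in [8]. The final optimism and summation steps follow [1], [2]. All of these steps are proved below.

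## II. Problem Statement

### A. Optimization goal and regularity assumptions

The setting is that of [1]. A differentiable function $f$ is to be maximized over a compact set $X=\{x\in\mathbb R^d: c(x)\le 0\}$, where $c$ is known. Let $x^\star$ be a maximizer and $f^\star=f(x^\star)$. The linear independence constraint qualification is assumed, so there is a multiplier $\lambda^\star$ with

$$\nabla f(x^\star)=\nabla c(x^\star)\lambda^\star,\qquad 0\le\lambda^\star\perp c(x^\star)\le 0. \tag{1}$$

Write $g_0=f$ and $g_i=\partial_{x_i}f$ for $i=1,\dots,d$. A query $x_t\in X$ returns $y_{i,t}=g_i(x_t)+\epsilon_{i,t}$ for $i=0,\dots,d$. For some $R\ge0$, the noise satisfies

$$\mathbb E\{e^{\theta\epsilon_{i,t}}\mid\Sigma_{i,t-1}\}\le e^{\theta^2R^2/2},\qquad\forall\theta\in\mathbb R, \tag{2}$$

where $\Sigma_{i,t-1}$ is generated by $x_1,\dots,x_t$ and $\epsilon_{i,1},\dots,\epsilon_{i,t-1}$. No independence is needed.

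*Assumption 1:* Each $g_i$ belongs to the reproducing kernel Hilbert space $H_{k_i}$ of a positive semi-definite kernel $k_i$ on $X$, with $\|g_i\|_{k_i}\le B_i$ and $k_i(x,x)\le\kappa_i$ for all $x\in X$.

### B. Gaussian process models

For a nominal noise variance $\eta_i>0$, the posterior mean and variance after $t$ queries are

$$\mu_{i,t}(x)=\boldsymbol k_{i,t}^\top(x)(\boldsymbol K_{i,t}+\eta_iI)^{-1}\boldsymbol y_{i,t}, \tag{3a}$$

$$\sigma_{i,t}^2(x)=k_i(x,x)-\boldsymbol k_{i,t}^\top(x)(\boldsymbol K_{i,t}+\eta_iI)^{-1}\boldsymbol k_{i,t}(x). \tag{3b}$$

Here $\boldsymbol K_{i,t}=[k_i(x_j,x_s)]_{j,s\le t}$, $\boldsymbol k_{i,t}(x)=[k_i(x_s,x)]_{s\le t}$, and $\boldsymbol y_{i,t}=[y_{i,s}]_{s\le t}$. In particular, $\mu_{i,0}=0$ and $\sigma_{i,0}^2(x)=k_i(x,x)$.

*Definition 1:* The maximum information gain is $\gamma_{i,0}=0$ and

$$\gamma_{i,t}=\sup_{x_1,\dots,x_t\in X}\tfrac12\ln\det(I+\eta_i^{-1}\boldsymbol K_{i,t}). \tag{4}$$

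Points may repeat in (4). This is the usual reading of the set notation in [1], [3], since queries may repeat. A finite $\kappa_i$ exists exactly when $\gamma_{i,1}$ is finite, so its existence is no restriction.

For the rest of this subsection, fix $i$ and drop it from the notation. Define

$$z_s=y_s-\mu_{s-1}(x_s),\qquad \rho_s=1+\frac{\sigma_{s-1}^2(x_s)}{\eta},\qquad W_t=\sum_{s=1}^t\Big(\epsilon_s^2-\frac{z_s^2}{\rho_s}\Big).$$

The first lemma is deterministic. It shows that the single number $W_t$ controls the error on all of $X$.

*Lemma 1:* Let Assumption 1 hold. For any queries, any noise values, any $t\ge0$, and any $x\in X$,

$$(g(x)-\mu_t(x))^2\le(B^2+W_t/\eta)\,\sigma_t^2(x), \tag{5a}$$

$$\textstyle\prod_{s=1}^t\rho_s=\det(I+\eta^{-1}\boldsymbol K_t). \tag{5b}$$

*Proof:* Let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$. In the Hilbert space $H_k\oplus\mathbb R^t$, set

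$$G=\big(g,\ \eta^{-1/2}(\epsilon_1,\dots,\epsilon_t)\big),\qquad p(x)=\big(k(x,\cdot),0\big),\qquad a_s=p(x_s)+(0,\eta^{1/2}e_s).$$

The reproducing property gives $\langle G,p(x)\rangle=g(x)$, $\langle G,a_s\rangle=y_s$, and $\langle a_s,p(x)\rangle=k(x_s,x)$. The Gram matrix of $a_1,\dots,a_s$ is $\boldsymbol K_s+\eta I$. Hence the component of $p(x)$ orthogonal to $a_1,\dots,a_s$ is

$$p_s(x)=p(x)-\sum_{j=1}^s\big[(\boldsymbol K_s+\eta I)^{-1}\boldsymbol k_s(x)\big]_j\,a_j .$$

Taking inner products with $G$ and with $p(x)$, and comparing with (3), we get

$$\langle G,p_s(x)\rangle=g(x)-\mu_s(x),\qquad \|p_s(x)\|^2=\langle p(x),p_s(x)\rangle=\sigma_s^2(x).$$

Apply the Gram–Schmidt process, without normalization, to $a_1,\dots,a_t$. Since $(0,e_s)$ is orthogonal to $p(x_s)$ and to $a_1,\dots,a_{s-1}$, the resulting vectors are $w_s=p_{s-1}(x_s)+(0,\eta^{1/2}e_s)$, and

$$\langle G,w_s\rangle=z_s,\qquad \|w_s\|^2=\eta\rho_s .$$

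The vectors $w_1,\dots,w_t,p_t(x)$ are pairwise orthogonal. If $p_t(x)=0$, both sides of (5a) vanish. Otherwise, Bessel's inequality reads

$$\sum_{s=1}^t\frac{z_s^2}{\eta\rho_s}+\frac{(g(x)-\mu_t(x))^2}{\sigma_t^2(x)}\ \le\ \|G\|^2\ \le\ B^2+\sum_{s=1}^t\frac{\epsilon_s^2}{\eta},$$

which is (5a). Finally, the process is a unit triangular change of basis, so it preserves the Gram determinant. Thus $\det(\boldsymbol K_t+\eta I)=\prod_{s=1}^t(\eta\rho_s)$, which is (5b). ■

Since $\rho_s\ge1$, identity (5b) shows that $\gamma_t$ is nondecreasing in $t$. It also gives

$$\textstyle\sum_{s=1}^t\ln\rho_s\le2\gamma_t. \tag{6}$$

To bound $W_t$, we use Ville's inequality [14]: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P\{\sup_tM_t\ge1/\alpha\}\le\alpha$ for every $\alpha\in(0,1)$.

*Lemma 2:* Let (2) hold and $\alpha\in(0,1)$. With probability at least $1-\alpha$,

$$W_t\le2R^2\big(\gamma_t+\ln(1/\alpha)\big),\qquad\forall t\ge0. \tag{7}$$

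*Proof:* If $R=0$, the noise vanishes almost surely and $W_t\le0$. Otherwise, let $\varphi_v$ be the $\mathcal N(0,v)$ density and put

$$L_s=\frac{\varphi_{\rho_sR^2}(z_s)}{\varphi_{R^2}(\epsilon_s)},\qquad M_t=\prod_{s=1}^tL_s=\exp\Big(\frac{W_t}{2R^2}-\frac12\sum_{s=1}^t\ln\rho_s\Big).$$

We have $z_s=\epsilon_s-m_s$ with $m_s=\mu_{s-1}(x_s)-g(x_s)$. Let $\nu_s$ be the law $\mathcal N(m_s,(\rho_s-1)R^2)$, which is a point mass if $\rho_s=1$. Means and variances of normal laws add under convolution, so

$$L_s=\int\frac{\varphi_{R^2}(\epsilon_s-h)}{\varphi_{R^2}(\epsilon_s)}\,\nu_s(dh)=\int\exp\Big(\frac{h\epsilon_s}{R^2}-\frac{h^2}{2R^2}\Big)\,\nu_s(dh).$$

Condition on $\Sigma_{s-1}$. This fixes $\nu_s$, and the integrand has mean at most one by (2) with $\theta=h/R^2$. Tonelli's theorem gives $\mathbb E\{L_s\mid\Sigma_{s-1}\}\le1$, so $M_t$ is a nonnegative supermartingale with respect to $\Sigma_t$. By Ville's inequality, with probability at least $1-\alpha$ we have $M_t<1/\alpha$ for all $t$. Taking logarithms and using (6) gives (7). ■

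### C. Performance metrics

At iteration $t$, the algorithm selects a query $x_t$ and a multiplier $\lambda_t$. Its regret and stationarity violation are

$$r_t=f^\star-f(x_t),\qquad v_t=\|\nabla f(x_t)-\nabla c(x_t)\lambda_t\|_1 .$$

The quantities to be bounded are $R_T=\sum_{t=1}^Tr_t$ and $V_T=\sum_{t=1}^Tv_t$.

## III. Necessary Optimality-constrained Bayesian Optimization (NOBO)

This section recalls the algorithm and shows that it does not discard the maximizer. Fix $\delta\in(0,1)$ and let $\ell=\ln((d+1)/\delta)$.

*Definition 2:* Exploration weights $\beta_{i,t}$ are *admissible* if they are nondecreasing in $t$ and

$$\beta_{i,t}\ge B_i^2+\frac{2R^2}{\eta_i}(\gamma_{i,t-1}+\ell). \tag{8}$$

The weights used in [1] are

$$\beta_{i,t}^{1/2}=B_i+R\sqrt{2(\gamma_{i,t-1}+1+\ell)}. \tag{9}$$

They are nondecreasing, and squaring (9) shows that they are admissible whenever $\eta_i\ge1$ for all $i$.

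Let $u_t(x)=\mu_{0,t-1}(x)+\beta_{0,t}^{1/2}\sigma_{0,t-1}(x)$. Let $\mathcal R_t$ be the set of pairs $(x,\lambda)$ with $0\le\lambda\perp c(x)\le0$ and

$$\big|\mu_{i,t-1}(x)-[\nabla c(x)\lambda]_i\big|\le\beta_{i,t}^{1/2}\sigma_{i,t-1}(x),\qquad i=1,\dots,d. \tag{10}$$

> **Algorithm 1** NOBO [1]. For $t=1,2,\dots$:
>
> 1. Choose $(x_t,\lambda_t)$ to maximize $u_t(x)$ over $(x,\lambda)\in\mathcal R_t$.
> 2. Observe $y_{0,t},\dots,y_{d,t}$ and update (3).

As in [1], we take step 1 to return a (measurably chosen) maximizer whenever $\mathcal R_t$ is nonempty. If $\mathcal R_t$ is empty, any $x_t\in X$ may be used with $\lambda_t=0$. The next result rules out that case with high probability.

*Theorem 1:* Let (1), (2), and Assumption 1 hold, and let the weights be admissible. With probability at least $1-\delta$,

$$|g_i(x)-\mu_{i,t-1}(x)|\le\beta_{i,t}^{1/2}\sigma_{i,t-1}(x) \tag{11}$$

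for all $i=0,\dots,d$, $x\in X$, and $t\ge1$. On this event, $(x^\star,\lambda^\star)\in\mathcal R_t$ for all $t\ge1$.

*Proof:* Apply Lemma 2 to each $i$ with $\alpha=\delta/(d+1)$ and take a union bound. Substituting (7) into (5a) at time $t-1$ and using (8) gives (11). By (1), $g_i(x^\star)=[\nabla c(x^\star)\lambda^\star]_i$ for $i\ge1$. Hence (11) at $x^\star$ is (10) for $(x^\star,\lambda^\star)$, and the complementarity conditions are part of (1). ■

## IV. Theoretical Analysis of NOBO

We first bound the losses of one iteration, by the argument of [1], and then add them up.

*Lemma 3:* On the event of Theorem 1, for all $t\ge1$,

$$r_t\le2\beta_{0,t}^{1/2}\sigma_{0,t-1}(x_t),\qquad v_t\le\sum_{i=1}^d2\beta_{i,t}^{1/2}\sigma_{i,t-1}(x_t). \tag{12}$$

*Proof:* Since $(x^\star,\lambda^\star)\in\mathcal R_t$, the choice of $x_t$ and (11) give

$$f^\star\le u_t(x^\star)\le u_t(x_t)\le f(x_t)+2\beta_{0,t}^{1/2}\sigma_{0,t-1}(x_t).$$

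For $i\ge1$, both $g_i(x_t)$ and $[\nabla c(x_t)\lambda_t]_i$ lie within $\beta_{i,t}^{1/2}\sigma_{i,t-1}(x_t)$ of $\mu_{i,t-1}(x_t)$, by (11) and (10), respectively. The triangle inequality gives the bound on $v_t$. ■

*Theorem 2:* Under the assumptions of Theorem 1, with probability at least $1-\delta$, NOBO satisfies, for all $T\ge1$,

$$R_T\le2\beta_{0,T}^{1/2}\sqrt{(2\eta_0+\kappa_0)T\gamma_{0,T}},\qquad V_T\le\sum_{i=1}^d2\beta_{i,T}^{1/2}\sqrt{(2\eta_i+\kappa_i)T\gamma_{i,T}}. \tag{13}$$

In particular, let the weights be (9), and suppose that

$$\eta_i\ge1,\qquad 2\eta_i+\kappa_i\le4+8/T,\qquad i=0,\dots,d. \tag{14}$$

Then, with probability at least $1-\delta$, the bounds of [1, Theorem 2] hold:

$$R_T\le4\beta_{0,T}^{1/2}\sqrt{(T+2)\gamma_{0,T}},\qquad V_T\le\sum_{i=1}^d4\beta_{i,T}^{1/2}\sqrt{(T+2)\gamma_{i,T}}. \tag{15}$$

*Proof:* For $u\ge0$ we have $\ln(1+u)\ge2u/(2+u)$, since the two sides agree at zero and their derivatives satisfy $1/(1+u)\ge4/(2+u)^2$. Fix $i$, drop it from the notation, and take $u=\sigma_{t-1}^2(x_t)/\eta$. Since $\sigma_{t-1}^2(x_t)\le\kappa$ by (3b), we obtain

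$$\sigma_{t-1}^2(x_t)\le\tfrac12(2\eta+\kappa)\ln\rho_t .$$

The Cauchy–Schwarz inequality and (6) then give

$$\sum_{t=1}^T\sigma_{t-1}(x_t)\le\sqrt{(2\eta+\kappa)T\gamma_T}.$$

Summing (12) over $t\le T$ and using $\beta_{i,t}\le\beta_{i,T}$ proves (13). Under (14), the weights (9) are admissible and $(2\eta_i+\kappa_i)T\le4(T+2)$, so (15) follows. ■

*Remark 1:* No condition on $\eta_i>0$ or $\kappa_i$ is displayed in [1]. However, its proof rests on [3, Theorem 2], which is stated for $\eta_i=1+2/T$, and [3] assumes $k_i(x,x)\le1$. These values satisfy (14), so Theorem 2 contains the result of [1] with the same algorithm, weights, and probability. For them, (13) improves $4\sqrt{T+2}$ to $2\sqrt{3T+4}$. For $\kappa_i=1$, condition (14) also allows any fixed $\eta_i\in[1,3/2]$, and (15) then holds for all $T$ simultaneously.

## V. Illustration of the Need for a Normalization

This section is not part of the proof. It shows that (15), with the weights (9), cannot hold for arbitrary $\eta_i$ and $\kappa_i$. Take

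$$X=[0,1],\qquad c(x)=(-x,\,x-1),\qquad f(x)=bx,\qquad k_0(x,x')=\kappa xx',\qquad k_1\equiv1,$$

with $\eta_0=\eta$ and $\eta_1=1$. Then $\|f\|_{k_0}=|b|/\sqrt\kappa$, $\|f'\|_{k_1}=|b|$, and $\gamma_{0,t}=\frac12\ln(1+\kappa t/\eta)$.

*Large $\eta$ or large $\kappa$.* Let $R=0$, $T=1$, $b=-\sqrt\kappa$, $B_0=1$, and $B_1=\sqrt\kappa$. Every pair $(x,0)$ with $x\in X$ lies in $\mathcal R_1$, and $u_1(x)=\sqrt\kappa\,x$. Thus $x_1=1$ and $R_1=\sqrt\kappa$. The regret bound in (15) becomes $\kappa\le24\ln(1+\kappa/\eta)$. This is false for $(\kappa,\eta)=(1,24)$ and for $(\kappa,\eta)=(200,3)$.

*Any $\eta<1$.* Let $b=\kappa=B_0=R=1$, with independent standard normal noise. Since $B_1$ is only an upper bound, for each $T$ we may take it so large that, with probability at least $1/2$, every pair $(x,0)$ with $x\in X$ lies in $\mathcal R_t$ for all $t\le T$. Because $k_1$ and $f'$ are constant, this event depends only on the gradient noise.

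On this event, NOBO maximizes $u_t(x)=x\,u_t(1)$ over $[0,1]$. Almost surely it therefore queries only $0$ and $1$, and a query at $0$ leaves the posterior of $f$ unchanged. Generate the successive observations of $f(1)$ in advance, and let $S_n\sim\mathcal N(n,n)$ be the sum of the first $n$. After exactly $n$ queries at $1$,

$$u_t(1)=\frac{S_n+\sqrt{\beta_{0,t}\,\eta(n+\eta)}}{n+\eta}.$$

If $S_n<-\sqrt{\beta_{0,T}\,\eta(n+\eta)}$, the point $1$ is thus queried at most $n$ times up to time $T$, and $R_T\ge T-n$.

Fix $n$ with $q=\eta(n+\eta)/n<1$, set $\delta=e^{-\sqrt T}$, and let $T\to\infty$. Then $\beta_{0,T}\sim2\sqrt T$, and the normal tail asymptotics give

$$\mathbb P\{R_T\ge T-n\}\ge\tfrac12\,\delta^{\,q+o(1)}>\delta$$

for large $T$. The regret bound in (15) is $O(T^{3/4}\sqrt{\ln T})$, so it fails with probability greater than $\delta$. Hence the threshold $1$ in (14) cannot be lowered. For smaller $\eta_i$, the bounds (13) still hold with admissible weights.

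## VI. Conclusion

This paper gave a self-contained proof of the regret and stationarity bounds for NOBO. One orthogonalization reduces the uniform regression error to a scalar sum and factors the information gain, and one scalar likelihood ratio bounds that sum. The proof gives the bounds of [1] on a range of GP parameters that includes the normalization behind the original argument. With admissible weights, it gives the corresponding bounds for every bounded kernel and every nominal noise variance.

## References

[1] G. Makrygiorgos, J. A. Paulson, and A. Mesbah, "No-regret Bayesian optimization with gradients using local optimality-based constraints: Application to closed-loop policy search," in *Proceedings of the 62nd IEEE Conference on Decision and Control*, 2023.

[2] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Transactions on Information Theory*, vol. 58, no. 5, pp. 3250–3265, 2012.

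[3] S. R. Chowdhury and A. Gopalan, "On kernelized multi-armed bandits," in *Proceedings of the International Conference on Machine Learning*, 2017, pp. 844–853.

[4] W. Xu, Y. Jiang, B. Svetozarevic, and C. Jones, "Constrained efficient global optimization of expensive black-box functions," in *Proceedings of the International Conference on Machine Learning*, 2023, pp. 38485–38498.

[5] Y. Abbasi-Yadkori, "Online learning for linearly parametrized control problems," Ph.D. dissertation, University of Alberta, 2012.

[6] J. Whitehouse, Z. S. Wu, and A. Ramdas, "On the sublinear regret of GP-UCB," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[7] H. Flynn and D. Reeb, "Tighter confidence bounds for sequential kernel regression," in *Proceedings of the International Conference on Artificial Intelligence and Statistics*, 2025, arXiv:2403.12732.

[8] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," *arXiv preprint arXiv:2605.05967*, 2026.

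[9] A. Lahr, J. Köhler, A. Scampicchio, and M. N. Zeilinger, "Optimal kernel regression bounds under energy-bounded noise," *arXiv preprint arXiv:2505.22235*, 2025.

[10] M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*, R. E. Langer, Ed. University of Wisconsin Press, 1959.

[11] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *arXiv preprint arXiv:1112.1390*, 2011.

[12] T. Kailath, "An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise," *IEEE Transactions on Automatic Control*, vol. 13, no. 6, pp. 646–655, 1968.

[13] J. Kirschner, A. Krause, M. Meziu, and M. Mutný, "Confidence estimation via sequential likelihood mixing," *arXiv preprint arXiv:2502.14689*, 2025.

[14] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.
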